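\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\down}{\downarrow}

\title{A Short Proof of Equivalence for Reduced Control Systems\\
on Semisimple Orthogonal Symmetric Lie Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mf g=\mf k\oplus\mf p$ be a semisimple orthogonal symmetric Lie algebra.
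Malvetti, Dirr, vom Ende, and Schulte-Herbr\"uggen reduce a control-affine
system on $\mf p$, whose unbounded controls generate $\mf k$, to a system on a
maximal Abelian subspace. We give a short proof of both directions of their
equivalence theorem. For an arbitrary drift, every solution projects to a
solution of the reduced system. For a locally Lipschitz drift and a compact time
interval, the lift of every reduced solution is approximated by solutions of the
original system, in $L^1$ and uniformly modulo orbits. The approximation is
uniform in $\mf p$ if the lift is continuous. This last condition is missing from
the original statement, and it is necessary. The proof uses no perturbation
theory of diagonalizations, no analytic approximation, and no growth bound on the
drift.
\end{abstract}

\noindent\textbf{Key words.} Reduced control system, symmetric Lie algebra,
approximate lifting

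\smallskip
\noindent\textbf{MSC codes.} 93B03, 93C10, 53C35

\section{Introduction}

\subsection{Motivation}

If the controls of a system move the state arbitrarily fast along the orbits of a
compact group, then the position within the orbit can itself be treated as a
control. What remains is a system for the orbit alone, for instance for the
eigenvalues of a Hermitian matrix under fast unitary control. Passing between the
two systems is delicate at singular orbits, where eigenvalues collide.

For open quantum systems this reduction appears in~\cite{STK,RBR}. Malvetti,
Dirr, vom Ende, and Schulte-Herbr\"uggen~\cite{MDES} treat all semisimple
orthogonal symmetric Lie algebras, singular orbits included. Their main result
consists of a projection theorem and an approximate lifting
theorem~\cite[Thms.~3.8 and~3.14]{MDES}. The first rests on differentiable
diagonalization, developed in~\cite{diag} by means of slices and quotients by
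stabilizers. The second is proved initially for real analytic data, using a
compensating control that is cut off near the singular times. Three further
approximations then deal with the reduced control, the drift, and the control
directions. The versions in~\cite{cool,ent} are deduced from these two theorems,
and we know of no different proof in this generality.

Here we prove both theorems directly. The projection follows from one difference
quotient. For the lift we translate the whole reduced solution by a small
constant vector, and follow the result by alternating short pulses with free
evolution. Apart from basic real analysis and Lie theory, we only use the
Chow--Rashevskii theorem and Filippov's selection lemma.

The plane shows why translating helps. Let $\mathrm{SO}(2)$ act on $\R^2$, take
the constant drift $X=(0,1)$, and reduce to the horizontal axis. The drift is
orthogonal to this axis, so the reduced system can rest at the origin. The
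original system cannot, cf.~\cite[Ex.~3.12]{MDES}. Drifting from the origin for a
time $\delta$ changes the radius by $\delta$. Drifting from $(\eta,0)$ with
$\eta>0$ changes it only by
$\sqrt{\eta^2+\delta^2}-\eta\le\delta^2/(2\eta)$. If we rotate back to the axis
after each step, then the errors of $T/\delta$ steps add up to at most
$T\delta/(2\eta)$. So we let $\delta\to0$ first and $\eta\to0$ afterwards. The
general proof does the same.

One point of the original statement needs correcting. It asserts that the lift of
a reduced solution with measurable control is a uniform limit of solutions. Such
a lift may jump, and then the assertion is false (Example~\ref{ex:jump}). We
prove it for every continuous lift, even when the control is discontinuous, and
hence in every case in which it can hold. For all lifts we obtain approximation
in $L^1$ and uniform approximation of the orbits. The drift is assumed locally
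Lipschitz as in~\cite{MDES}, but the linear growth bound imposed there is not
needed.

Several ingredients are known. Alternating pulses and free evolution is standard
in quantum control~\cite{KBG}, and the effect of one such step on a nondegenerate
spectrum is computed in~\cite{STK}. Aiming at a reference motion at sampling
times is in the spirit of~\cite{KS}. Lemma~\ref{lem:nearest} is a small part of
the Morse theory of orbits~\cite{Hunt,BS,DKV}. Selecting a grid by averaging over
its offset is a classical device, see~\cite[Ch.~IX]{Doob}. We prove what we need
of each.

\subsection{Outline}

Section~\ref{sec:lie} lists the structural facts that we use.
Section~\ref{sec:systems} defines the two control systems and states the two
results quoted from control theory. Section~\ref{sec:equivalence} contains the
proof: the projection is Theorem~\ref{thm:projection} and the lift is
Theorem~\ref{thm:lift}. Section~\ref{sec:consequences} shows that the correction
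does not affect the equivalence of reachable sets.

\subsection{Symmetric Lie Algebras}\label{sec:lie}

The setting is that of~\cite{MDES}. Throughout, $\mf g=\mf k\oplus\mf p$ is a
semisimple orthogonal symmetric Lie algebra, and $\mb K$ is an associated compact
connected group with Lie algebra $\mf k$. We abbreviate $Kx:=\Ad_K(x)$ and fix a
$\mb K$-invariant inner product on $\mf p$. Thus $\ad_k$ is skew-symmetric on
$\mf p$ for $k\in\mf k$. Each orbit $\mb Kx$ is a compact embedded submanifold of
$\mf p$, with tangent space $[\mf k,x]$ at $x$. The distance between orbits,
\[
d(x,y):=\min_{K\in\mb K}\|x-Ky\|,
\]
is a pseudometric on $\mf p$, and
$\bigl|\|x\|-\|y\|\bigr|\le d(x,y)\le\|x-y\|$.

Let $\mf a\subseteq\mf p$ be a maximal Abelian subspace and let
$\Pi:\mf p\to\mf a$ be the orthogonal projection. The (restricted) roots form a
finite set of nonzero linear functionals on $\mf a$. If no root vanishes at
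$b\in\mf a$, then $b$ and all points of its orbit are called \emph{regular}. The
closed \emph{Weyl chamber} of such a $b$ is
$\{x\in\mf a:\alpha(x)\alpha(b)\ge0\text{ for all roots }\alpha\}$. We use three
textbook facts, see~\cite[Chs.~V and~VII]{Helgason}.\footnote{They are usually
stated for the compact or noncompact type and the Killing form. The general case
follows by taking direct sums, since the irreducible summands of $\mf p$ are
mutually orthogonal and the inner product is a multiple of the Killing form on
each.}
\begin{enumerate}[(S1)]
\item Every orbit in $\mf p$ meets every closed Weyl chamber exactly once.
\item For $b\in\mf a$ one has $[\mf k,b]\subseteq\mf a^\perp$, with equality if
$b$ is regular.
\item For each root $\alpha$ there are $k_\alpha\in\mf k$ and
$v_\alpha\in\mf p\setminus\{0\}$ such that $[k_\alpha,b]=\alpha(b)v_\alpha$ for
all $b\in\mf a$.
\end{enumerate}
We fix a closed chamber $\mf w$ and write $x^\down$ for the point of
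$\mb Kx\cap\mf w$.

\begin{example}[Hermitian matrices]
Let $\mathrm{SU}(n)$ act by conjugation on the traceless Hermitian matrices, and
let $\mf a$ consist of the diagonal ones. The roots are $\alpha(b)=b_i-b_j$ for
$i\ne j$, so a matrix is regular when its eigenvalues are distinct. For the usual
chamber, $x^\down$ lists the eigenvalues in non-increasing order. In~(S3) one can
take $k_\alpha=E_{ji}-E_{ij}$ and $v_\alpha=E_{ij}+E_{ji}$.
\end{example}

\section{Control Systems}\label{sec:systems}

Let $X:\mf p\to\mf p$ be a vector field, the drift. We always assume that
$k_1,\dots,k_m$ generate $\mf k$ as a Lie algebra. The original system is
\begin{equation}\label{eq:A}\tag{\textsf{A}}
p'(t)=X(p(t))+\sum_{i=1}^m u_i(t)\,[k_i,p(t)],
\end{equation}
where the controls $u_i:[0,T]\to\R$ are integrable and subject to no bound.
Solutions are absolutely continuous and satisfy their equation almost everywhere.
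Measurability refers to Lebesgue measure.

\subsection{Reduced Control System}

For $K\in\mb K$ and $a\in\mf a$ put $X_K(a):=\Pi\bigl(K^{-1}X(Ka)\bigr)$. The
reduced system is
\begin{equation}\label{eq:R}\tag{\textsf{R}}
a'(t)=X_{K(t)}(a(t)),
\end{equation}
with a measurable control $K:[0,T]\to\mb K$. We call $p(t)=K(t)a(t)$ the
\emph{lift} of the solution $a$.

\subsection{Two Classical Results}

\begin{result}[{Chow--Rashevskii, see \cite[Ch.~5]{AS}}]\label{res:chow}
Let $Y_1,\dots,Y_m$ be smooth vector fields on a connected manifold. Suppose that
the Lie algebra they generate spans every tangent space. Then any two points are
joined by a concatenation of finitely many integral curves of the fields
$\pm Y_i$.
\end{result}

\begin{result}[{Filippov, see \cite[Sec.~8.2]{AF}}]\label{res:filippov}
Let $Z$ be a compact metric space, and let $F:[0,T]\times Z\to\R^n$ be measurable
in the first variable and continuous in the second. Let $v:[0,T]\to\R^n$ be
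measurable with $v(t)\in F(t,Z)$ almost everywhere. Then there is a measurable
$z:[0,T]\to Z$ with $v(t)=F(t,z(t))$ almost everywhere.
\end{result}

\section{Equivalence}\label{sec:equivalence}

\subsection{Nearest Points}

Both directions use the same geometric lemma.

\begin{lemma}\label{lem:nearest}
The following statements hold.
\begin{enumerate}[(i)]
\item The map $x\mapsto x^\down$ is $1$-Lipschitz on $\mf p$.
\item If $\mathcal O\subseteq\mf p$ is an orbit and $B\subseteq\mf p$ is an open
ball with regular center, then $\mathcal O\cap B$ is connected or empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b\in\mf a$ be regular and let $x$ be a local minimizer of $\|\cdot-b\|$ on
an orbit $\mathcal O$. The norm is constant on $\mathcal O$, so for each
$k\in\mf k$ the function $s\mapsto\langle e^{s\,\ad_k}x,b\rangle$ has a local
maximum at $0$. Its first derivative there is $-\langle x,[k,b]\rangle$, and
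hence $x\in\mf a$ by~(S2). For $k=k_\alpha$ its second derivative is
\[
-\langle[k_\alpha,x],[k_\alpha,b]\rangle=-\alpha(x)\alpha(b)\|v_\alpha\|^2\le0,
\]
so $x$ lies in the closed chamber of $b$. By~(S1) and compactness, $\|\cdot-b\|$
has exactly one local minimizer on $\mathcal O$, namely the point in that
chamber.

(i): We have shown that $\|x^\down-b\|\le\|x-b\|$ for all $x\in\mf p$ and all
regular $b\in\mf w$. By continuity this holds for all $b\in\mf w$. For
$y=Ky^\down$ it gives $\|x^\down-y^\down\|\le\|K^{-1}x-y^\down\|=\|x-y\|$.

(ii): By invariance we may assume that the center $b$ lies in $\mf a$. Let $C$ be
a component of $\mathcal O\cap B$. The minimum of $\|\cdot-b\|$ on the compact
set $\overline C$ is attained in $\overline C\cap B=C$, which is open in
$\mathcal O$. So every component contains the unique local minimizer.
\end{proof}

\subsection{Projection}

\begin{theorem}\label{thm:projection}
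Let $X$ be arbitrary and let $p:[0,T]\to\mf p$ solve~\eqref{eq:A}. Then
$a:=p^\down$ solves~\eqref{eq:R}, with a measurable control $K$ such that
$p(t)=K(t)a(t)$ almost everywhere.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nearest}~(i), $a$ is absolutely continuous. Fix a time $t$ at
which $p$ and $a$ are differentiable. Choose $t_n\to t$ with $t_n\ne t$, and
$K_n\in\mb K$ with $p(t_n)=K_na(t_n)$. Passing to a subsequence, we may assume
that $K_n\to K$. Then $p(t)=Ka(t)$ and
\[
\frac{K_n^{-1}p(t)-a(t)}{t_n-t}
=\frac{a(t_n)-a(t)}{t_n-t}-K_n^{-1}\,\frac{p(t_n)-p(t)}{t_n-t}
\;\longrightarrow\;a'(t)-K^{-1}p'(t).
\]
The points $K_n^{-1}p(t)$ lie on the embedded submanifold $\mb Ka(t)$. The limit
therefore belongs to its tangent space $[\mf k,a(t)]$, which $\Pi$ annihilates
by~(S2). Thus
\begin{equation}\label{eq:select}
\bigl(a(t),a'(t)\bigr)=\bigl(K^{-1}p(t),\,\Pi(K^{-1}p'(t))\bigr).
\end{equation}
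The right-hand side is measurable in $t$ and continuous in $K$. By
Result~\ref{res:filippov}, some measurable $K(t)$ satisfies~\eqref{eq:select}
almost everywhere. Now insert~\eqref{eq:A}. The element $K(t)^{-1}$ maps the
control terms into $[\mf k,a(t)]$, so $\Pi$ annihilates them too. What remains is
$a'(t)=X_{K(t)}(a(t))$.
\end{proof}

In particular, $a$ solves the differential inclusion
$a'\in\{X_K(a):K\in\mb K\}$ and its convexification. A convergent subsequence of
diagonalizing elements also appears in~\cite[Cor.~2.6]{diag}, after the path has
been projected to a slice. No slice is needed above because~\eqref{eq:R} involves
only the $\mf a$-component of $K^{-1}p'$.

\subsection{Lift}

We first explain why uniform approximation requires a hypothesis.

\begin{example}\label{ex:jump}
Let $\mathrm{SO}(2)$ act on $\R^2$, let $X=0$, and let $T>0$. Then $a\equiv(1,0)$
solves~\eqref{eq:R} for every control. Take $K(t)$ to be the identity for $t<T/2$
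and the rotation by $\pi$ afterwards. The lift jumps from $(1,0)$ to $(-1,0)$, so
its uniform distance from any continuous path is at least $1$. Hence
\cite[Thm.~3.14]{MDES} does not hold for all measurable controls. Its proof
approximates $K$ uniformly by analytic controls, which presupposes that $K$ is
continuous.
\end{example}

In the next two lemmas we assume that
\begin{equation}\label{eq:LM}
\|X(x)\|\le M\quad\text{and}\quad\|X(x)-X(y)\|\le L\|x-y\|
\qquad\text{for all }x,y\in\mf p,
\end{equation}
and we denote the flow of $X$ by $\Phi$. Every $X_K$ obeys the same two bounds,
and $\Phi_t$ is $e^{Lt}$-Lipschitz for $t\ge0$. The first lemma provides a pulse
that brings the state almost as close to a regular target as its orbit permits,
without a detour.

\begin{lemma}\label{lem:pulse}
Assume~\eqref{eq:LM}. Let $x,y\in\mf p$ with $y$ regular, and let $\tau>0$. There
is a solution $q:[0,\tau]\to\mf p$ to~\eqref{eq:A} with piecewise constant
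controls and $q(0)=x$ such that
\begin{equation}\label{eq:end}
\|q(\tau)-y\|\le d(x,y)+M\tau
\end{equation}
and, for all $t\in[0,\tau]$,
\begin{equation}\label{eq:during}
d(q(t),x)\le M\tau,\qquad\|q(t)-y\|\le\|x-y\|+(M+1)\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be the open ball of radius $\|x-y\|+\tau$ about $y$. The manifold
$\mb Kx\cap B$ is connected by Lemma~\ref{lem:nearest}~(ii). It contains $x$ and
a point $x^*$ with $\|x^*-y\|=d(x,y)$. Since the $k_i$ generate $\mf k$,
Result~\ref{res:chow} applies to the fields $\ad_{k_i}$ on this manifold. After
rescaling time we obtain piecewise constant controls whose drift-free trajectory
$z:[0,\tau]\to\mb Kx\cap B$ runs from $x$ to $x^*$. Let $q$ solve~\eqref{eq:A}
with these controls and $q(0)=x$. As in~\cite[Lem.~3.13]{MDES}, the control terms
drop out of the error estimate: by skew-symmetry,
\[
\tfrac12\tfrac{d}{dt}\|q-z\|^2=\langle q-z,X(q)\rangle\le M\|q-z\|.
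\]
Hence $\|q(t)-z(t)\|\le Mt$, which gives all three bounds.
\end{proof}

The second lemma supplies the targets. They are chosen so that the drift carries
each one almost onto the orbit of the next.

\begin{lemma}\label{lem:grid}
Assume~\eqref{eq:LM} and let $T,\eta>0$. Let $a$ solve~\eqref{eq:R} on $[0,T]$
with control $K$ and lift $p$, all three extended constantly beyond $T$. There is
$h\in\mf a$ with $\|h\|\le\eta$ such that $y(t):=K(t)(a(t)+h)$ has the following
property. For every sufficiently small $\delta>0$ there is a grid
$t_j=\theta+j\delta$, $j\ge0$, with $0<\theta<\delta$, such that $y(t_j)$ is
regular whenever $t_j<T$, and
\begin{equation}\label{eq:grid}
\sum_{t_j<T}\Bigl(d\bigl(\Phi_\delta(y(t_j)),y(t_{j+1})\bigr)
+\int_{t_j}^{t_{j+1}}\|p(s)-p(t_j)\|\,ds\Bigr)\le(LT+1)\eta.
\end{equation}
\end{lemma}

\begin{proof}
Fix a regular $h_0\in\mf a$ with $\|h_0\|\le\eta$. For each root $\alpha$, the
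sets $\{t\in[0,T]:\alpha(a(t)+\lambda h_0)=0\}$ with $\lambda\in[0,1]$ are
pairwise disjoint. So only countably many of them have positive measure. We can
therefore choose $h=\lambda h_0$ such that $b(t):=a(t)+h$ is regular for almost
every $t\in[0,T]$.

Fix $t<T$ at which $b(t)$ is regular and~\eqref{eq:R} holds, and omit the
argument $t$. By~(S2) there is $k\in\mf k$ with $K^{-1}X(Kb)=X_K(b)+[k,b]$. Thus,
as $\delta\to0^+$,
\[
K^{-1}\Phi_\delta(y)=b+\delta X_K(b)+\delta[k,b]+o(\delta)
=e^{\delta\,\ad_k}\bigl(b+\delta X_K(b)\bigr)+o(\delta).
\]
On the other hand, $b(t+\delta)=b+\delta X_K(a)+o(\delta)$. Since $d$ depends
only on orbits,
\begin{equation}\label{eq:step}
d\bigl(\Phi_\delta(y),y(t+\delta)\bigr)
\le\delta\|X_K(b)-X_K(a)\|+o(\delta)\le L\eta\delta+o(\delta).
\end{equation}

Now define the measurable function
\[
g_\delta(t):=d\bigl(\Phi_\delta(y(t)),y(t+\delta)\bigr)
+\int_t^{t+\delta}\|p(s)-p(t)\|\,ds .
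\]
By~\eqref{eq:step} and Lebesgue's differentiation theorem,
$\limsup_{\delta\to0^+}g_\delta(t)/\delta\le L\eta$ for almost every $t\in[0,T]$.
Both the flow and $b$ have speed at most $M$, so
$g_\delta/\delta\le2M+2\|a\|_\infty$ everywhere. The reverse Fatou lemma gives,
for all small $\delta$,
\[
\frac1\delta\int_0^\delta\;\sum_{j\ge0:\;\theta+j\delta<T}
g_\delta(\theta+j\delta)\,d\theta
=\int_0^T\frac{g_\delta(t)}{\delta}\,dt<(LT+1)\eta .
\]
So~\eqref{eq:grid} holds for a set of $\theta$ of positive measure, while the
regularity requirement holds for almost every $\theta$.
\end{proof}

The element $k$ in this proof corresponds to the compensating control
of~\cite[Prop.~3.10]{MDES}, and it may blow up near singular points. This does no
harm, since $k$ is never applied as a control and~\eqref{eq:step} need not be
uniform in $t$.

\begin{theorem}[Approximate lifting]\label{thm:lift}
Let $X$ be locally Lipschitz. Let $a:[0,T]\to\mf a$ solve~\eqref{eq:R} with a
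measurable control $K$, and let $p(t)=K(t)a(t)$. For every $\varepsilon>0$ there
is a solution $q:[0,T]\to\mf p$ to~\eqref{eq:A}, with piecewise constant controls
and $q(0)=p(0)$, such that
\begin{enumerate}[(i)]
\item $d(q(t),p(t))\le\varepsilon$ for all $t\in[0,T]$;
\item $\int_0^T\|q(t)-p(t)\|\,dt\le\varepsilon$;
\item $\|q-p\|_\infty\le\varepsilon$, provided that $p$ is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $T>0$ and $\varepsilon\le1$. Put $R=\|a\|_\infty$, and compose $X$
with the nearest-point projection onto the closed ball of radius $R+1$ about $0$.
The new field is bounded and Lipschitz. It agrees with $X$ along $p$ and along
any $q$ satisfying~(i). So we may assume~\eqref{eq:LM}.

Let $0<\eta<1$ and apply Lemma~\ref{lem:grid} with a small
$\delta\le\min(\eta,T)$. If $p$ is continuous, we also require that
$\|p(s)-p(t)\|\le\eta$ for $|s-t|\le\delta$. Let $t_N$ be the last grid point
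below $T$, so that $N\delta\le T$. Put $y_j=y(t_j)$ and note that
$\|y_j-p(t_j)\|\le\eta$. The constants in $O(\eta)$ will depend only on $L$, $M$,
$R$, and $T$. It suffices to prove (i)--(iii) with $O(\eta)$ in place of
$\varepsilon$.

Start at $q(0)=p(0)$ and use zero controls on $[0,t_0]$. For $j=0,\dots,N$, apply
the pulse of Lemma~\ref{lem:pulse} with target $y_j$ on $[t_j,t_j+\delta^2]$, and
then use zero controls on $[t_j+\delta^2,t_{j+1}]$. We call the latter intervals,
together with $[0,t_0]$, the \emph{free intervals}. This defines $q$ on
$[0,t_{N+1}]\supseteq[0,T]$.

Set $\rho_j=d(q(t_j),y_j)$, so that $\rho_0\le2M\delta+\eta$.
By~\eqref{eq:end}, the point $q(t_j+\delta^2)$ lies within $\rho_j+2M\delta^2$ of
$\Phi_{\delta^2}(y_j)$. Applying $\Phi_{\delta-\delta^2}$ to both points gives
\[
\rho_{j+1}\le e^{L\delta}(\rho_j+2M\delta^2)
+d\bigl(\Phi_\delta(y_j),y_{j+1}\bigr).
\]
Iterating and using~\eqref{eq:grid}, we find for $j\le N$ that
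\[
\rho_j\le e^{LT}\bigl(\rho_0+2MT\delta+(LT+1)\eta\bigr)=O(\eta).
\]
By~\eqref{eq:end} again,
\begin{equation}\label{eq:free}
\|q(t)-p(t_j)\|\le\rho_j+M\delta+\eta=O(\eta)
\qquad\text{for }t\in[t_j+\delta^2,t_{j+1}].
\end{equation}
Likewise $\|q(t)-p(0)\|\le M\delta$ on $[0,t_0]$. The three claims follow from
these two bounds.

(i): We have $d(p(s),p(t))\le M|s-t|$, so $d(q,p)=O(\eta)$ on the free intervals.
Each pulse begins at the end of a free interval. During the pulse, $d(q,p)$
changes by at most $2M\delta^2$ by~\eqref{eq:during}.

(ii): The pulses and $[0,t_0]$ have total length at most $(T+2)\delta$, and on
them $\|q-p\|\le2R+O(\eta)$ by~(i). The integral over the remaining intervals is
$O(\eta)$ by~\eqref{eq:free} and~\eqref{eq:grid}.

(iii): By the choice of $\delta$, we have $\|q-p\|=O(\eta)$ on the free
intervals. In particular $\|q(t_j)-y_j\|=O(\eta)$. During the $j$th pulse, $q$
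therefore stays within $O(\eta)$ of $y_j$ by~\eqref{eq:during}, and $p$ stays
within $2\eta$ of $y_j$.
\end{proof}

\begin{remark}
A uniform limit of solutions is continuous, so the hypothesis in~(iii) is
necessary. If $\|\cdot\|_\infty$ is read as the essential supremum, the necessary
condition is that $p$ agree almost everywhere with a continuous path $\bar p$.
This case is covered as well. Indeed, $d(\bar p,a)\equiv0$ by continuity, so
changing $K$ on a null set turns $p$ into $\bar p$.
\end{remark}

\section{Consequences}\label{sec:consequences}

Let $\reach_{\mathsf A}(p_0,T)$ and $\reach_{\mathsf R}(a_0,T)$ denote the sets of
values at time $T$ of the solutions starting at $p_0$ and $a_0$, respectively.
The comparison of these sets in~\cite[Prop.~4.3]{MDES} does not require
continuous lifts.

\begin{proposition}
Let $X$ be locally Lipschitz, and let $T>0$, $a_0\in\mf a$, and
$p_0\in\mb Ka_0$. Then
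\[
\reach_{\mathsf A}(p_0,T)\subseteq\mb K\,\reach_{\mathsf R}(a_0,T)
\subseteq\overline{\reach_{\mathsf A}(p_0,T)}.
\]
\end{proposition}

\begin{proof}
The first inclusion is Theorem~\ref{thm:projection} for a chamber containing
$a_0$. For the second, let $a$ solve~\eqref{eq:R} with $a(0)=a_0$, and let
$x\in\mb Ka(T)$. Change the control at $t=0$ so that the lift starts at $p_0$,
and modify $X$ as in the proof of Theorem~\ref{thm:lift}. For $0<\varepsilon<T$,
take $q$ from that theorem and choose a regular $y$ with
$\|x-y\|\le\varepsilon$. Part~(i) gives
$d(q(T-\varepsilon),y)\le(M+2)\varepsilon$. Replace $q$ on $[T-\varepsilon,T]$ by
the pulse of Lemma~\ref{lem:pulse} with target $y$. The new path ends within
$(2M+3)\varepsilon$ of $x$. Its norm is at most
$\|a\|_\infty+(M+1)\varepsilon$, so for small $\varepsilon$ it also solves the
unmodified system.
\end{proof}

\begin{thebibliography}{99}

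\bibitem{AS}
A.~A. Agrachev and Yu.~L. Sachkov,
\emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{AF}
J.-P. Aubin and H.~Frankowska,
\emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BS}
R.~Bott and H.~Samelson,
Applications of the theory of Morse to symmetric spaces,
\emph{Amer. J. Math.} 80 (1958), 964--1029.

\bibitem{Doob}
J.~L. Doob, \emph{Stochastic Processes}, Wiley, 1953.

\bibitem{DKV}
J.~J. Duistermaat, J.~A.~C. Kolk, and V.~S. Varadarajan,
Functions, flows and oscillatory integrals on flag manifolds and conjugacy
classes in real semisimple Lie groups,
\emph{Compositio Math.} 49 (1983), 309--398.

\bibitem{Helgason}
S.~Helgason,
\emph{Differential Geometry, Lie Groups, and Symmetric Spaces},
Academic Press, 1978.

\bibitem{Hunt}
G.~A. Hunt, A theorem of \'Elie Cartan,
\emph{Proc. Amer. Math. Soc.} 7 (1956), 307--308.

\bibitem{KBG}
N.~Khaneja, R.~Brockett, and S.~J. Glaser,
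Time optimal control in spin systems,
\emph{Phys. Rev. A} 63 (2001), 032308.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin,
\emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{ent}
E.~Malvetti,
Entanglement in bipartite quantum systems with fast local unitary control,
arXiv:2401.07024 (2024).

\bibitem{diag}
E.~Malvetti, G.~Dirr, F.~vom Ende, and T.~Schulte-Herbr\"uggen,
Analytic, differentiable and measurable diagonalizations in symmetric Lie
algebras, arXiv:2212.00713 (version of July 2023).

\bibitem{MDES}
E.~Malvetti, G.~Dirr, F.~vom Ende, and T.~Schulte-Herbr\"uggen,
Reduced control systems on symmetric Lie algebras,
arXiv:2307.13664 (version of July 2023).

\bibitem{cool}
E.~Malvetti, F.~vom Ende, G.~Dirr, and T.~Schulte-Herbr\"uggen,
Reachability, coolability, and stabilizability of open Markovian quantum systems
with fast unitary control, arXiv:2308.00561 (2023).

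\bibitem{RBR}
P.~Rooney, A.~M. Bloch, and C.~Rangan,
Flag-based control of orbit dynamics in quantum Lindblad systems,
arXiv:1602.06353 (2016).

\bibitem{STK}
S.~E. Sklarz, D.~J. Tannor, and N.~Khaneja,
Optimal control of quantum dissipative dynamics: Analytic solution for cooling
the three-level $\Lambda$ system, arXiv:quant-ph/0402143 (2004).

\end{thebibliography}

\end{document}
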